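# How Well Can Attribute Coverage Express a Dissimilarity Constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversified search in a network often maximizes a submodular score while requiring the returned nodes to be pairwise dissimilar. We ask whether this requirement can be absorbed into the score. The value of a node set is the best score of a pairwise dissimilar subset of it, with no bound on the size of the subset. We seek a submodular function that approximates this value on every set. Let $\Delta$ be the maximum degree of the dissimilarity graph. For additive scores, including the independence number, the best worst-case distortion is $(1/4+o(1))\Delta$ as $\Delta\to\infty$. It is attained by a weighted coverage function obtained by hashing neighborhoods, and no submodular function does asymptotically better. For general monotone submodular scores, the best worst-case distortion is exactly $\Delta+1$. For additive scores and a metric dissimilarity, we also allow a factor $c\ge1$ of slack in the threshold. The best worst-case distortion on $n$ points then lies between $n^{1/(8c)}/9$ and $4(n+1)^{4/c}$. Thus slack $\Theta(\log n)$ is necessary and sufficient for constant distortion, even with arbitrary submodular functions.

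## I. Introduction

A diversified search should return nodes that are relevant to the query and do not repeat one another. One approach rewards the result for what it covers, such as its neighborhood [1], [2]. Coverage is submodular, so it can be added to a relevance term and optimized greedily. Meng and Shen [3] extended this approach to node attributes. They also showed by example that two results with the same neighborhood can differ in how dissimilar their members are. They therefore imposed pairwise dissimilarity as a separate constraint, and proved that the resulting general problem is hard to approximate.

Their example concerns one choice of attributes, namely the neighbors of a node. A system designer may invent other attributes, or use any submodular function. Could a better choice measure how many mutually dissimilar nodes a set contains? Such a function could be combined with other submodular objectives and passed to existing algorithms.

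We study this question through the multiplicative distortion of the best such function. Let $\Delta$ be the largest number of nodes that are too similar to any one node. Ignoring the constraint gives distortion $\Delta+1$. The standard example separating maxima of additive functions from submodular functions gives a lower bound of $\Omega(\sqrt\Delta)$. We know of no better previous bounds in terms of $\Delta$.

Our contributions are as follows.

1. For additive scores, the optimal worst-case distortion is $(1/4+o(1))\Delta$ (Theorems 2 and 3). The upper bound uses a coverage function that can be built in time $|V|\,2^{O(\Delta)}$. Its analysis rests on an inequality that interpolates between the independence bounds of Turán and Alon.
2. For general monotone submodular scores, the optimal worst-case distortion is exactly $\Delta+1$ (Theorem 1). One attribute per node is enough to force this.
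3. For additive scores in an $n$-point metric with slack $c$, the optimal worst-case distortion is $n^{\Theta(1/c)}$, up to absolute constant factors (Theorems 4 and 5). The lower bound holds against all submodular functions, monotone or not.

## II. Problem Formulation

### A. Preliminaries

Let $V$ be a finite set of nodes with a symmetric dissimilarity $\mathrm{diss}$. For a threshold $r>0$, the *dissimilarity graph* $G$ joins distinct nodes $u,v$ when $\mathrm{diss}(u,v)<r$. Its independent sets are the pairwise dissimilar sets. We write $N[v]$ for the closed neighborhood of $v$, let $\Delta\geq1$ bound the maximum degree, and put $d=\Delta+1$. Every node set can be partitioned into at most $d$ independent sets.

A set function $g$ is *submodular* if $g(S)+g(T)\ge g(S\cup T)+g(S\cap T)$ for all $S,T$. We write $g(T\mid S)=g(S\cup T)-g(S)$. If $g$ is monotone and submodular, then $g(T\mid S)$ is nonnegative and nonincreasing in $S$. If moreover $g(\emptyset)=0$, then $g$ is subadditive.

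A *weighted coverage function* assigns attributes to nodes and nonnegative weights to attributes. It maps $S$ to the total weight of the attributes held by members of $S$, and it is monotone and submodular. Every function
$$S\mapsto\sum_z\max_{u\in S}a_{uz},\qquad a_{uz}\ge0,\quad \max\emptyset=0,$$
is of this kind: replace each $z$ by one attribute for each distinct positive value of $a_{uz}$, weighted by the gaps between consecutive values.

### B. Problem Definition

The $r$-DACD problem of [3] maximizes
$$f(S)=(1-\lambda)\sum_{u\in S}s(u)+\lambda\frac{|A_S|}{|A|}$$
over pairwise dissimilar sets of $k$ nodes. Here $s$ is relevance, $A$ is the set of attributes, and $A_S$ is the set of attributes covered by $S$. (The displayed constraint in [3] reads $\mathrm{diss}\le r$; we follow its text and proofs, which use $\mathrm{diss}\ge r$.) We isolate the effect of the dissimilarity constraint by dropping the cardinality constraint.

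**Definition 1 (Constrained value).** For monotone submodular $f$ with $f(\emptyset)=0$, let
$$\mathrm{OPT}_f(S)=\max\{f(I): I\subseteq S\text{ is independent in }G\}.$$
When $f(S)=w(S)=\sum_{u\in S}w_u$ with $w\geq0$, as in the case $\lambda=0$, we write $\alpha_w(S)$. For unit weights we write $\alpha(S)$, the independence number of $G[S]$.

**Problem 1 (Submodular surrogate).** Find a submodular $g$ and the least $D$ such that
$$\mathrm{OPT}_f(S)\le g(S)\le D\cdot\mathrm{OPT}_f(S)\quad\text{for all }S\subseteq V.$$
We call $g$ a *surrogate* of *distortion* $D$.

A threshold is seldom known precisely, which suggests a relaxed problem. Superscripts indicate the threshold used to define $G$.

**Problem 2 (Surrogate with slack).** Suppose $\mathrm{diss}$ is a metric and $c\ge1$. Find a submodular $g$ and the least $D$ such that
$$\mathrm{OPT}^{cr}_f(S)\le g(S)\le D\cdot\mathrm{OPT}^{r}_f(S)\quad\text{for all }S\subseteq V.$$
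In this problem $\Delta$ refers to the graph at threshold $cr$.

In both problems $g(\emptyset)=0$ and $g\ge0$. We do not require $g$ to be monotone.

### C. Connection to Neighbor Expansion

The natural first candidate for a surrogate of $\alpha$ is a multiple of the expansion $|\bigcup_{u\in S}N[u]|$. It can be worse than simply counting nodes.

**Example 1.** Take a clique on $m\ge2$ nodes and attach $m-1$ leaves to each of them, so that $\Delta=2m-2$. The clique and the set of all leaves both have expansion $m^2$. Their independence numbers are $1$ and $m(m-1)$. Any surrogate that is a multiple of the expansion therefore has distortion at least $\Delta(\Delta+2)/4$.

The difficulty is that dissimilar nodes can share a neighbor. Our construction removes large independent sets from each neighborhood and hashes the remaining nodes into many buckets. Dissimilar nodes then seldom share an attribute.

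## III. Algorithms

### A. The Unconstrained Objective as a Surrogate

We begin with a lower bound for the matching number. Its proof adapts the induction over subcubes that Csirmaz [4] used for secret sharing.

**Lemma 1.** *Let $(U,E)$ be a subgraph of the $m$-dimensional hypercube. For $S\subseteq E$, let $\nu(S)$ be the size of a largest matching in $S$. If $g$ is submodular on $2^E$ and $\nu\le g\le D\nu$, then*
$$D|U|\ge|E|+\nu(E).$$

*Proof.* For $X\subseteq U$, let $E(X)$ be the set of edges with at least one endpoint in $X$. For $0\le i\le m$, partition $U$ according to the coordinates $i+1,\dots,m$. Let $T_i$ be the sum of $g(E(X))$ over the classes $X$ of this partition. The edges at one vertex have matching number at most $1$, so $T_0\le D|U|$. Also $T_m=g(E)\ge\nu(E)$.

For $i\geq1$, coordinate $i$ splits a class $X$ of the $i$th partition into two possibly empty sets $X_0,X_1$. The set $M=E(X_0)\cap E(X_1)$ consists of the edges inside $X$ in direction $i$, so it is a matching. Submodularity gives
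$$g(E(X))\le g(E(X_0))+g(E(X_1))-|M|.$$
Hence $T_{i-1}-T_i$ is at least the number of edges in direction $i$. Summing over $i$ proves the lemma. ∎

**Theorem 1.** *Every monotone submodular $f$ with $f(\emptyset)=0$ is a surrogate of $\mathrm{OPT}_f$ of distortion $\Delta+1$. Conversely, for every $\Delta\geq1$ and $\varepsilon>0$, there is an instance of maximum degree $\Delta$ on which every surrogate has distortion greater than $\Delta+1-\varepsilon$. In this instance $f$ is a coverage function with one attribute per node. Both statements also hold for Problem 2, for every $c$.*

*Proof.* Monotonicity gives $\mathrm{OPT}_f\le f$. Partitioning $S$ into $d$ independent sets gives $f(S)\le d\cdot\mathrm{OPT}_f(S)$. This also covers Problem 2, since $\mathrm{OPT}_f^{cr}\le\mathrm{OPT}_f^r$.

For the converse, take the subgraph of the $m$-cube induced by the vertices of Hamming weight $d$ and $d-1$. Its edges are our nodes. Two nodes conflict when they share their endpoint of weight $d$, so $G$ is a disjoint union of $d$-cliques. The attribute of a node is its endpoint of weight $d-1$. Then $\mathrm{OPT}_f=\nu$, and Lemma 1 yields
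$$D\ge\frac{d\binom md}{\binom md+\binom m{d-1}}=\frac{d\,(m-d+1)}{m+1}.$$
This tends to $d$ as $m\to\infty$.

For Problem 2, let distances be $1$ within cliques and $2c$ between cliques, and take $r=2$. The thresholds $r$ and $cr$ then define the same graph. ∎

### B. The Hashed Expansion Algorithm

For additive scores, Lemma 1 gives a smaller lower bound.

**Theorem 2.** *For every $\Delta\geq1$ there is a graph of maximum degree at most $\Delta$ on which every surrogate of $\alpha$ has distortion at least $(\Delta+3)/4$.*

*Proof.* Let $G$ be the line graph of the $m$-cube, with $m=\lfloor\Delta/2\rfloor+1$. Its degree is $2(m-1)\le\Delta$, and $\alpha=\nu$. Lemma 1 gives $D\,2^m\ge(m+1)2^{m-1}$. Thus $D\ge(m+1)/2\ge(\Delta+3)/4$. ∎

We now match this bound asymptotically on every graph. Assume $d\ge8$, and put $L=\ln d$ and $b=d/L^2$. Let $\beta$ be the power of two in $[d/L,2d/L)$. Let $\mathbb F$ be the field of characteristic two with $d\le|\mathbb F|<2d$. Since $\beta\le|\mathbb F|$, we may fix an $\mathbb F_2$-linear map $\pi$ from $\mathbb F$ onto a space with $\beta$ elements.

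---

**Algorithm 1: Hashed Expansion**

**Input:** A graph $G$ of maximum degree at most $\Delta$
**Output:** An attribute set for each node

1. For each $v$, start with $X_v=N[v]$ and $Y_v=\emptyset$. While $X_v$ contains an independent set of more than $b$ nodes, move one such set from $X_v$ to $Y_v$.
2. For each $v$, fix an injection $\iota_v:X_v\to\mathbb F$.
3. For each $v\in V$, $u\in X_v$ and $a\in\mathbb F$, give $u$ the attribute $(v,a,\pi(a\,\iota_v(u)))$.
4. Give each node private attributes until it has exactly $d|\mathbb F|$ attributes.

---

Step 4 is possible because each node lies in at most $d$ of the sets $X_v$. Each $Y_v$ is a union of at most $L^2$ independent sets, and $\alpha(X_v)\le b$.

Let $h(S)$ be the number of attributes covered by $S$, divided by $d|\mathbb F|$. For weights $w$, define
$$h_w(S)=\int_0^\infty h(\{u\in S:w_u>\tau\})\,\mathrm d\tau .$$
Up to the same normalization, $h_w$ counts each attribute with the largest weight of a node in $S$ that holds it. So $h_w$ is a weighted coverage function, and $h_w(S)\le w(S)$.

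**Lemma 2.** *For every independent set $I$,*
$$h_w(I)\ge\Big(1-\frac1{2L}\Big)w(I). \tag{1}$$
*For every set $S$ whose weights are at most $1$,*
$$h_w(S)\le w(S)-\frac1d\sum_{v\in S}w(X_v\cap S)+\frac{\beta|S|}{d}. \tag{2}$$

*Proof.* For distinct $u,u'\in X_v$ and uniform $a\in\mathbb F$, the element $a(\iota_v(u)-\iota_v(u'))$ is uniform. So $u$ and $u'$ receive the same attribute for exactly $|\mathbb F|/\beta$ values of $a$.

Put $m_v=|X_v\cap I|$. Then $m_v\le b$ and $\sum_vm_v\le d|I|$. The number of attributes covered by $I$ falls short of $d|\mathbb F||I|$ by at most the number of collisions, which is
$$\sum_v\binom{m_v}2\frac{|\mathbb F|}\beta\le\frac b{2\beta}\,d|\mathbb F||I|\le\frac{d|\mathbb F||I|}{2L}.$$
Thus $h(I)\ge(1-\frac1{2L})|I|$. Integrating over the level sets of $w$ in $I$ gives (1).

Now let $T\subseteq S$. For each pair $(v,a)$, the nodes of $X_v\cap T$ receive at most $\beta$ distinct attributes. Counting this loss only for $v\in S$ gives
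$$h(T)\le|T|-\frac1d\sum_{v\in S}\big(|X_v\cap T|-\beta\big).$$
Take $T=\{u\in S:w_u>\tau\}$ and integrate over $\tau\in[0,1]$ to obtain (2). ∎

If every $Y_v$ were empty, Turán's theorem would now finish the unweighted case. The next lemma shows that discarding the sets $Y_v$ costs only a lower-order term. We use the hard-core model, following the local method of Shearer [5], Alon [6] and Davies et al. [7]. The additional step is to choose a separate fugacity for each node by a fixed-point argument.

**Lemma 3.** *Consider a graph on a nonempty node set $S$ whose closed neighborhoods have at most $d$ nodes, where $d\ge2$. Suppose each $N[v]$ is partitioned into $X_v$ and $Y_v$, where $Y_v$ is a union of at most $\chi$ independent sets and $\chi\ge1$. Then for all $w\in[0,1]^S$ and $\mu>0$,*
$$w(S)\le\mu\sum_{v\in S}w(X_v)+\frac{\alpha_w(S)}{4\mu}+\eta\,d\,\alpha(S),\qquad \eta=\frac{1+2\ln(4\chi)}{\ln d}.$$

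*Proof.* Write $L=\ln d$. The hard-core model with fugacities $y_u$ chooses an independent set $I$ with probability proportional to $\prod_{u\in I}y_u$. Its normalizing constant is called the partition function.

*Choice of fugacities.* For $z\in[0,1]^S$, take $y_u=d^{\,z_u-1}\in(0,1]$. The probabilities $p_u=\Pr[u\in I]$ are positive and continuous in $z$. By Brouwer's theorem we can choose $z$ so that
$$z_u=w_u\min\{1,\mu/p_u\}\quad\text{for all }u.$$
Since $\mu/p+p/(4\mu)\ge1$ for all $p>0$, this implies
$$z_up_u\le\mu w_u,\qquad z_u\ge w_u\Big(1-\frac{p_u}{4\mu}\Big). \tag{3}$$

*The local partition function.* Fix $v$, and put $O=I\setminus N[v]$ and $J=I\cap X_v$. Let $Z$ be the partition function of the nodes of $N[v]$ that have no neighbor in $O$. Let $Z'$ be the partition function of the nodes of $Y_v$ that have no neighbor in $O\cup J$.

The only independent subset of $N[v]$ containing $v$ is $\{v\}$, and $v$ has no neighbor in $O$. Hence $p_v=\mathbb E[y_v/Z]$. Jensen's inequality gives
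$$\mathbb E\ln Z\ge\ln(y_v/p_v)=Lz_v-\ln(dp_v). \tag{4}$$

Given $O$, the observed value of $J$ has probability $(Z'/Z)\prod_{u\in J}y_u$. Taking logarithms and expectations, with $H$ denoting entropy in nats, we get
$$\mathbb E\ln Z=H(J\mid O)+\sum_{u\in X_v}p_u\ln y_u+\mathbb E\ln Z'. \tag{5}$$

*The contribution of $X_v$.* A Bernoulli variable with mean $p$ has entropy at most $p\ln(e/p)$. By subadditivity of entropy, the first two terms of (5) total at most
$$\sum_{u\in X_v}\Big(Lz_up_u+p_u\ln\frac e{dp_u}\Big)\le L\mu\,w(X_v)+1. \tag{6}$$
Here we used (3), the inequality $x\ln(e/x)\le1$ with $x=dp_u$, and $|X_v|\le d$.

*The contribution of $Y_v$.* Condition on $O$ and $J$. Then $I\cap Y_v$ follows the hard-core model with partition function $Z'$. Let $m$ be its expected size, and let $\Lambda$ be the total fugacity of the nodes available to it.

Some independent set of available nodes has total fugacity at least $\Lambda/\chi$. Since $\ln(1+y)\ge y/2$ on $[0,1]$, it follows that $\ln Z'\ge\Lambda/(2\chi)$. With $\theta=1/(4\chi)$, Jensen's inequality now gives
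$$Z'\theta^{m}\le Z'\,\mathbb E\big[\theta^{|I\cap Y_v|}\,\big|\,O,J\big]\le e^{\theta\Lambda}\le\sqrt{Z'}.$$
The middle inequality holds because the second expression is the partition function at fugacities $\theta y_u$. Thus $\ln Z'\le2m\ln(4\chi)$, and averaging gives
$$\mathbb E\ln Z'\le2\ln(4\chi)\sum_{u\in N[v]}p_u. \tag{7}$$

*Summation.* Combine (4)–(7) and use $1+\ln x\le x$:
$$Lz_v\le L\mu\,w(X_v)+dp_v+2\ln(4\chi)\sum_{u\in N[v]}p_u.$$
Sum over $v$. Each $u$ lies in at most $d$ closed neighborhoods, and $\sum_up_u\le\alpha(S)$. Therefore
$$\sum_vz_v\le\mu\sum_vw(X_v)+\eta\,d\,\alpha(S).$$
Finally, $\sum_uw_up_u\le\alpha_w(S)$, so (3) gives $\sum_vz_v\ge w(S)-\alpha_w(S)/(4\mu)$. ∎

**Theorem 3.** *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge7$, and let $w\ge0$. The weighted coverage function $g=h_w/(1-\frac1{2L})$ is a surrogate of $\alpha_w$ of distortion $(1/4+o(1))\Delta$. The $o(1)$ term depends only on $\Delta$. For unit weights it is $O(\log\log\Delta/\log\Delta)$.*

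*Proof.* Monotonicity and (1) give $g\ge\alpha_w$. It remains to bound $h_w$ from above. Nodes of weight zero affect neither function, so we discard them.

*Weights within a bounded ratio.* Suppose the weights in $S$ are within a factor $R$ of one another. Scale them so that the largest is $1$. Then $\alpha(S)\le R\,\alpha_w(S)$.

Apply Lemma 3 to $G[S]$ with the sets $X_v\cap S$ and $Y_v\cap S$, with $\chi=L^2$ and $\mu=1/d$. Substitute the result in (2), and use $|S|\le d\,\alpha(S)$ and $\beta<2d/L$. This gives
$$h_w(S)\le\Big(\frac14+R\varepsilon_d\Big)d\,\alpha_w(S),\qquad\varepsilon_d=\frac{3+2\ln(4L^2)}L. \tag{8}$$
The case $R=1$ proves the claim for unit weights.

*Arbitrary weights.* We use a standard shifting argument. Fix an integer $M\ge2$, and give node $u$ the level $\lfloor\log_Mw_u\rfloor$. Some residue class of levels modulo $M$ has total weight in $S$ at most $w(S)/M\le d\,\alpha_w(S)/M$. Set these nodes aside.

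The other nodes of $S$ form groups $S_1,S_2,\dots$, each occupying a run of $M-1$ consecutive levels, listed from heaviest to lightest. Weights within a group differ by a factor of at most $M^M$. A node in an earlier group is at least $M$ times as heavy as a node in a later group.

Process the groups in order. Let $S_j'$ consist of the nodes of $S_j$ with no neighbor in $I_1\cup\dots\cup I_{j-1}$. Let $I_j$ be a maximum-weight independent subset of $S_j'$. The union $I$ of the sets $I_j$ is independent, so $\sum_j\alpha_w(S_j')=w(I)\le\alpha_w(S)$.

Each node of $S_j\setminus S_j'$ is adjacent to a node of $I$ that is at least $M$ times as heavy. These nodes therefore weigh at most $\Delta\,w(I)/M$ in total. By subadditivity, the bound $h_w\le w$, and (8) applied to each $S_j'$,
$$h_w(S)\le\Big(\frac14+M^M\varepsilon_d+\frac2M\Big)d\,\alpha_w(S).$$
For large $d$, choose the largest $M$ with $M^M\le\varepsilon_d^{-1/2}$. Both error terms then tend to zero. ∎

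Step 1 of Algorithm 1 can be done by exhaustive search within each neighborhood. The total time is $|V|\,2^{O(\Delta)}$, which is linear in $|V|$ for fixed $\Delta$. Each node receives fewer than $2d^2$ attributes. The attributes do not depend on $w$, so one run serves every query.

### C. The Normalized Kernel Algorithm

We turn to Problem 2 with additive scores. The matchings in Lemma 1 may contain nearby edges, so that argument does not apply directly when there is slack. We use a different one, related to the pinning method for correlated random variables [8], which needs only submodularity.

Let $B(x)$ denote the Hamming ball of radius $1$ around $x\in\mathbb Z_q^t$.

**Lemma 4.** *Let $g$ be monotone and submodular on subsets of $\mathbb Z_q^t$, with $g(\emptyset)=0$ and $g(B(x))\le K$ for all $x$. If a set $C$ satisfies $g(C+x)\ge|C|$ for every translate $C+x$, then*
$$|C|\le(1+2K)^t.$$

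*Proof.* We find a small random box relative to which a random point has small marginal value.

Let $\sigma_{j,i}$, for $j\in[t]$ and $i\ge0$, be independent uniform elements of $\mathbb Z_q$. For a vector $a$ of $t$ positive integers, define
$$P_a=\prod_{j=1}^t\{\sigma_{j,1},\dots,\sigma_{j,a_j}\}.$$
For $J\subseteq[t]$, let $x^J$ have $j$th coordinate $\sigma_{j,1}$ if $j\in J$, and $\sigma_{j,0}$ otherwise. Put
$$\varphi(a,J)=\mathbb E\,g(\{x^J\}\mid P_a),\qquad\psi(a,J)=\mathbb E\,g(B(x^J)\mid P_a).$$
Then $\varphi(a,[t])=0$ and $0\le\psi\le K$. The point $x^\emptyset$ is uniform and independent of $P_a$.

*One coordinate.* Let $e_j$ be the $j$th unit vector. We claim that for $j\notin J$ and $J'\in\{J,J\cup\{j\}\}$,
$$\varphi(a,J)-\varphi(a,J\cup\{j\})\le\psi(a,J')-\psi(a+e_j,J'). \tag{9}$$

Obtain $y$ from $x^J$ by replacing its $j$th coordinate with $\sigma_{j,a_j+1}$. Exchanging $\sigma_{j,0}$ and $\sigma_{j,a_j+1}$ preserves $P_a$, so
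$$\mathbb E\,g(\{y\}\mid P_a)=\varphi(a,J).$$
Exchanging $\sigma_{j,1}$ and $\sigma_{j,a_j+1}$ preserves $P_{a+e_j}$, so
$$\mathbb E\,g(\{y\}\mid P_{a+e_j})=\varphi(a+e_j,J\cup\{j\})\le\varphi(a,J\cup\{j\}).$$

The point $y$ lies in $B=B(x^{J'})$. Hence the difference
$$g(B\mid P)-g(\{y\}\mid P)=g(B\mid P\cup\{y\})$$
is nonincreasing in $P$. Comparing $P=P_a$ with $P=P_{a+e_j}$ and taking expectations proves (9).

*All coordinates.* Let $J_s$ contain each index independently with probability $s$, and define
$$\Psi(a)=\int_0^1\mathbb E\,\psi(a,J_s)\,\mathrm ds\in[0,K].$$
Differentiate the polynomial $s\mapsto\mathbb E\,\varphi(a,J_s)$, and apply (9) with $J=J_s\setminus\{j\}$ and $J'=J_s$. This gives
$$\begin{aligned}\varphi(a,\emptyset)&=\int_0^1\sum_j\mathbb E\big[\varphi(a,J_s\setminus\{j\})-\varphi(a,J_s\cup\{j\})\big]\,\mathrm ds\\&\le\sum_j\big(\Psi(a)-\Psi(a+e_j)\big).\end{aligned}$$

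Start at $a=(1,\dots,1)$. While $\varphi(a,\emptyset)>1/2$, increasing some coordinate by one lowers $\Psi$ by more than $1/(2t)$. After at most $2tK$ such steps we reach a vector $a$ with
$$\varphi(a,\emptyset)\le\tfrac12,\qquad\sum_ja_j\le t(1+2K).$$

*Bounding $|C|$.* Cover $P_a$ by axis-parallel lines in the direction of its largest $a_j$. By the AM–GM inequality, at most $(1+2K)^{t-1}$ lines are needed. Each line lies in a ball of radius $1$, so $g(P_a)\le K(1+2K)^{t-1}$.

For each $x\in C$, the point $x+x^\emptyset$ is uniform and independent of $P_a$. Thus
$$|C|\le\mathbb E\,g(C+x^\emptyset)\le\mathbb E\,g(P_a)+|C|\,\varphi(a,\emptyset)\le K(1+2K)^{t-1}+\frac{|C|}2.$$
It follows that $|C|\le2K(1+2K)^{t-1}\le(1+2K)^t$. ∎

To apply the lemma to a non-monotone surrogate $g$, replace $g$ by $\hat g(S)=\min_{T\supseteq S}g(T)$. This function is monotone. It is submodular, as one sees by applying submodularity of $g$ to the minimizers for two sets. It is at most $g$, and it still dominates every monotone function that $g$ dominates. So we may assume that surrogates are monotone.

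**Theorem 4.** *For every $n\geq1$ and $c\ge1$, there are a metric on at most $n$ points and a threshold $r$ such that every submodular $g$ with $\alpha^{cr}\le g\le D\alpha^r$ has*
$$D\ge n^{1/(8c)}/9.$$

*Proof.* Put $\delta=\lfloor2c\rfloor+1$, $t=2(\delta-1)\le4c$, and $q=\lfloor n^{1/t}\rfloor\ge n^{1/(4c)}/2$. Use the Hamming metric on $\mathbb Z_q^t$ with $r=\delta/c>2$. A ball $B(x)$ has diameter less than $r$, so $g(B(x))\le D$.

Let $C$ be a maximal set with pairwise distances at least $\delta=cr$. Every translate of $C$ is equally separated, so $g(C+x)\ge|C|$. The balls of radius $\delta-1=t/2$ around the points of $C$ cover the space, and each has at most $2^tq^{t/2}$ points. Hence $|C|\ge(\sqrt q/2)^t$.

Lemma 4 gives $1+2D\ge\sqrt q/2$. Singletons force $D\ge1$, so
$$D\ge\frac{\sqrt q}{6}\ge\frac{n^{1/(8c)}}{6\sqrt2}\ge\frac{n^{1/(8c)}}9. \qquad ∎$$

The upper bound uses a partition of unity, a standard device related to padded decompositions [9], [10].

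---

**Algorithm 2: Normalized Kernel**

**Input:** A metric, weights $w$, a threshold $r$, and slack $c\ge2$
**Output:** A weighted coverage function $g$

1. Set $\gamma=(d+1)^{2/c}$.
2. For $u,z\in V$, set $\kappa(u,z)=\max\{0,\gamma^{\,c/2-\mathrm{diss}(u,z)/r}-1\}$.
3. For $u\in V$, set $W_u=\sum_z\kappa(u,z)$.
4. Return $g(S)=\sum_{z\in V}\max_{u\in S}w_u\kappa(u,z)/W_u$.

---

**Theorem 5.** *Suppose $\mathrm{diss}$ is a metric and the graph at threshold $cr$ has maximum degree at most $\Delta$. For every $c\ge1$ and $w\ge0$, there is a weighted coverage function $g$ with*
$$\alpha_w^{cr}\le g\le4(\Delta+2)^{4/c}\,\alpha_w^r.$$
*For $c\ge2$, Algorithm 2 achieves the factor $(2\gamma-1)^2$.*

*Proof.* For $c<2$, take $g=w$ and use Theorem 1. Now assume $c\ge2$.

We have $W_u\ge\kappa(u,u)=d$, and $\kappa(u,z)=0$ whenever $\mathrm{diss}(u,z)\ge cr/2$. Nodes at distance at least $cr$ therefore have kernels with disjoint supports. So $g(I)=w(I)$ for every $cr$-separated set $I$, and monotonicity gives $g\geq\alpha_w^{cr}$.

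Suppose $\mathrm{diss}(u,v)<r$. The triangle inequality gives
$$\kappa(u,z)+1\le\gamma\big(\kappa(v,z)+1\big)\quad\text{for all }z.$$
Moreover $\kappa(u,z)=0$ unless $\mathrm{diss}(v,z)<cr/2+r\le cr$, and at most $d$ nodes $z$ satisfy this condition. Hence
$$\sum_z\ \max_{u:\,\mathrm{diss}(u,v)<r}\kappa(u,z)\le\gamma W_v+(\gamma-1)d\le(2\gamma-1)W_v.$$
Exchanging the roles of $u$ and $v$ shows that $W_v\le(2\gamma-1)W_u$ whenever $\mathrm{diss}(u,v)<r$. Consequently, if every node of $T$ has weight at most $w_v$ and distance less than $r$ from $v$, then $g(T)\le(2\gamma-1)^2w_v$.

Given $S$, repeatedly select a heaviest remaining node $v$ and remove all remaining nodes at distance less than $r$ from it, including $v$. The selected nodes are $r$-separated, and the removed sets partition $S$. Subadditivity gives
$$g(S)\le(2\gamma-1)^2\,\alpha_w^r(S)\le4(\Delta+2)^{4/c}\,\alpha_w^r(S). \qquad ∎$$

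Algorithm 2 takes $O(|V|\Delta)$ arithmetic operations and exponentiations once the neighbors at threshold $cr$ and their distances are known.

## IV. Results and Analysis

### A. Comparison of the Bounds

Table I collects the optimal worst-case distortions. Its last entry follows from Theorem 5 and from Theorem 4 with $n=\Delta+1$.

**Table I. Optimal worst-case distortion at maximum degree $\Delta$**

| Score | Exact threshold | Metric with slack $c$ |
|---|---|---|
| Monotone submodular, or coverage | $\Delta+1$ | $\Delta+1$ |
| Additive, or unit weights | $(1/4+o(1))\Delta$ | between $(\Delta+1)^{1/(8c)}/9$ and $4(\Delta+2)^{4/c}$ |

In an $n$-point metric, Theorem 5 gives distortion at most $4(n+1)^{4/c}$, which is constant for $c=\Omega(\log n)$. Conversely, Theorem 4 shows that guaranteeing distortion $D$ requires $c\ge\ln n/(8\ln(9D))$.

### B. Instances of Polynomial Size

The graphs in Theorem 2 have size exponential in $\Delta$. Lemma 4 shows that almost the same loss occurs on much smaller graphs.

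**Corollary 1.** *Let $q,t\ge2$, and let $G$ join the points of $\mathbb Z_q^t$ at Hamming distance $1$, so that $\Delta=t(q-1)$. Every surrogate of $\alpha$ has distortion at least $q^{1-1/t}/(3t)$. In particular, for each fixed $\varepsilon>0$, distortion $\Omega(\Delta^{1-\varepsilon})$ is necessary on graphs with polynomially many nodes in $\Delta$.*

*Proof.* Each $B(x)$ is a union of $t$ cliques, so Lemma 4 applies with $K=tD$. The set $C=\{x:\sum_jx_j=0\}$ has $q^{t-1}$ points, and all its translates are independent. Hence $3tD\ge1+2tD\ge q^{1-1/t}$. For the last statement, fix $t\ge1/\varepsilon$. ∎

### C. A Bound on the Independence Number

Lemma 3 also has a purely graph-theoretic consequence.

**Corollary 2.** *Under the hypotheses of Lemma 3, let $\bar x$ be the average of $|X_v|$ over $v\in S$. Then*
$$\alpha(S)\ge\frac{|S|}{\bar x+2\eta d}.$$

*Proof.* Take unit weights and $\mu=\alpha(S)/(2|S|)$. Lemma 3 becomes
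$$|S|\le\frac{\alpha(S)\,\bar x}{2}+\frac{|S|}{2}+\eta d\,\alpha(S). \qquad ∎$$

When all $Y_v$ are empty, this is Turán's bound up to the additive term $2\eta d$. When all $X_v$ are empty, it is Alon's bound [6] for graphs with colorable neighborhoods, up to a constant factor.

## V. Related Work

Neighbor expansion [1] and expanded relevance [2] diversify graph search through coverage. Meng and Shen [3] added attributes and the dissimilarity constraint. We use their model but none of their theorems. Chekuri and Quanrud [11] maximize submodular functions over independent sets in several graph classes. Fahrbach et al. [12] combine submodular utility with minimum pairwise distance. These works seek one good solution, whereas a surrogate must be accurate on every set.

Our notion of distortion is the one Devanur et al. [13] use to compare classes of submodular functions. They also approximate budgeted additive functions by coverage functions through random assignment of attributes. Step 3 of Algorithm 1 uses that idea with universal hashing [14].

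The function $\alpha_w$ is a maximum of additive functions. The ellipsoidal method of Goemans et al. [15] gives such functions submodular approximations of distortion $O(\sqrt n)$; see [16], [17]. The standard matching example is $\max_i|S\cap V_i|$, with $\sqrt n$ disjoint parts $V_i$ of size $\sqrt n$. This is the independence number of a complete multipartite graph, and it yields the lower bound $\Omega(\sqrt\Delta)$. Theorems 2 and 3 show that the square-root bound does not carry over from the number of nodes to the degree.

Csirmaz [4] determined the information ratio of secret sharing on the cube using submodular inequalities. Lemma 1 transfers his induction to a different extremal problem. The hard-core method of Lemma 3 comes from [5]–[7] and is surveyed in [18]. The upper bound of Theorem 5 has the familiar form of the trade-off for sparse partitions [9]. Theorem 4 shows that this form cannot be improved by passing from partitions or coverage functions to arbitrary submodular functions.

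## VI. Conclusion

We determined how accurately a submodular function can express a pairwise dissimilarity constraint. For general monotone submodular scores, ignoring the constraint is optimal in the worst case. For additive scores, hashed neighborhoods improve on this by an asymptotic factor of four, which is best possible. For additive scores in a metric, logarithmic slack in the threshold is necessary and sufficient for constant distortion.

Three questions remain open. We do not know the constant in the exponent for Problem 2. We do not know whether the bound of Theorem 3 can be achieved by a construction polynomial in $\Delta$. Finally, our upper bounds hold for sets of every size, but our lower bounds use large sets. The optimal distortion when only sets of at most $k$ nodes matter is undetermined.
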